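# ON THE HALPERN–TSENG ALGORITHM FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pham proved that a Halpern-type algorithm built on Tseng's method converges strongly when a Lipschitz monotone variational inequality and a nonexpansive fixed point problem have a common solution. We ask what the algorithm does when the two problems are only separately solvable. For bounded domains and a constant step size, we give a necessary and sufficient condition for convergence on all problems with given Lipschitz and strong monotonicity constants. It comes from the exact worst-case Lipschitz constant of Tseng's step. We then show that, with no constraint and with a linear projection as the nonexpansive mapping, the iteration reproduces a rescaled Euler scheme of any Lipschitz vector field on a ball, up to the vanishing anchor term. This yields one problem in $\mathbb R^9$ on which the algorithm, anchored in the fixed point set, is chaotic for every admissible constant step size. It also yields one problem in infinite dimensions on which no admissible run is asymptotically regular.

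**Keywords.** Asymptotic regularity; Chaos; Extragradient method; Inconsistent problem; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25, 37N40.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$. Let $A:C\to\mathscr H$ be monotone and $k$-Lipschitz continuous, and let $S:C\to C$ be nonexpansive. We write $\mathrm{Fix}(S)$ for the fixed point set of $S$ and
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0,\ \forall z\in C\}.$$
The study of the problem
$$\text{find } x^*\in\Omega:=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\tag{1.1}$$
goes back to Takahashi and Toyoda [15].

For inverse strongly monotone $A$, the algorithms of [7, 15] combine $S$ with the step $P_C(I-\lambda A)$. For general $A$, Nadezhkina and Takahashi [10] and Zeng and Yao [19] used Korpelevich's extragradient step [9] instead. The strong convergence theorem of [19] assumes asymptotic regularity, that is, $\|x_{n+1}-x_n\|\to0$. Wang and Pham [18] avoided this assumption by means of Tseng's step [16],
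$$T_\lambda x=P_C\big(y-\lambda(Ay-Ax)\big),\qquad y=P_C(x-\lambda Ax).\tag{1.2}$$
Their algorithm is
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nST_{\lambda_n}x_n,\tag{1.3}$$
where $u,x_0\in C$, $\lambda_n\in(0,1/k)$, and the positive weights $\alpha_n,\beta_n,\gamma_n$ have sum one. They showed that $x_n\to P_\Omega u$ if $\Omega\ne\emptyset$ and

- (C1) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C3) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1/k$.

One hypothesis that is hard to verify remains, namely $\Omega\neq\emptyset$. If $C$ is bounded, then $\mathrm{Fix}(S)$ and $\mathrm{VI}(C,A)$ are nonempty, but they need not meet. *Does algorithm (1.3) stay asymptotically regular when they do not, and if not, what can it do?*

There are reasons to expect good behavior. For bounded $C$, inverse strongly monotone $A$ and a small constant step, the iteration with $P_C(I-\lambda A)$ in place of $T_\lambda$ converges whether or not $\Omega$ is empty. Moreover, by Bauschke's theorem [2] and its extension [3], a composition of firmly nonexpansive mappings has approximate fixed points if each factor has. On the other hand, Gorbunov, Loizou and Gidel [6] showed that an extragradient step can increase the distance between two points. Ryu, Taylor, Bergeling and Giselsson [12] gave a method for computing tight Lipschitz constants of splitting steps, and noted that its tightness guarantee does not cover Tseng's step [12, Section 3.4]. We know of no earlier study of (1.3) with $\Omega=\emptyset$.

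We prove two theorems. Theorem 3.1 concerns bounded $C$, a constant step $\lambda\in(0,1/k)$, and $\mu$-strongly monotone $A$ with $0\le\mu<k$. Under (C1) and (C2), it shows that (1.3) converges on all such problems if and only if
$$\lambda k^2(2+\lambda\mu)\le\mu(1+2\lambda\mu).\tag{1.4}$$
For $\mu=0$ no step size qualifies. For small $\mu/k$, the largest safe step is asymptotic to $\mu/(2k^2)$. This is a quarter of the bound $2\mu/k^2$ that makes the plain step $P_C(I-\lambda A)$ nonexpansive.

Theorem 4.1 shows that, even when $C=\mathscr H$ and $S$ is a linear projection, $ST_\lambda$ can be an Euler step for an arbitrary Lipschitz field on a ball, after rescaling. Its corollaries give chaos in $\mathbb R^9$, and an infinite-dimensional example in which $ST_\lambda$ has no approximate fixed points. Embedding results in the same spirit are known for competing species [14] and for learning in matrix games [1].

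Section 2 collects the tools. Sections 3 and 4 contain the two theorems.

## 2. PRELIMINARY AND NOTATION

Our notation is as follows:

- $I$ is the identity, and $P_D$ is the metric projection onto a closed convex set $D$;
- $E$ is a nonzero real Hilbert space with closed unit ball $B$, identified with the first factor of the Hilbert sum $E\oplus E\oplus\mathbb R$;
- $\Delta=\{(x,\lambda)\in E\oplus\mathbb R:\|x\|\le2\lambda,\ 0\le\lambda\le1\}$;
- $r_+=\max(r,0)$.

A mapping $A$ is $\mu$-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ on its domain. We allow $\mu=0$. A mapping $F$ is firmly nonexpansive if $\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle$. Both $P_D$ and $I-P_D$ have this property. Note that (C1) and (C2) imply $\liminf_n\gamma_n>0$.

**Lemma 2.1.** *Let $C$ be bounded, let $F:C\to C$ be nonexpansive, and assume (C1) and (C2). For any $u,x_0\in C$, the sequence $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nFx_n$ converges strongly to $P_{\mathrm{Fix}(F)}u$.*

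*Proof.* By the Browder–Göhde–Kirk theorem (see [5]), $F$ has a fixed point. Apply [18, Theorem 3.1] with $A=0$. □

**Lemma 2.2** (Kirszbraun–Valentine [17])**.** *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.3** (Benyamini–Sternfeld [4])**.** *If $\dim E=\infty$, there is a Lipschitz retraction of $B$ onto the unit sphere.*

**Lemma 2.4.** *Let $X:2B\to E$ be Lipschitz. For all small $b>0$, the mapping $V(x,\lambda)=b\lambda X(x/\lambda)$, with $V(0,0)=0$, is nonexpansive on $\Delta$.*

*Proof.* Let $M$ bound both $\|X\|$ and the Lipschitz constant of $X$. For two points of $\Delta$ with $\lambda,\lambda'>0$,
$$\|\lambda X(x/\lambda)-\lambda'X(x'/\lambda')\|\le M|\lambda-\lambda'|+M\|(\lambda'/\lambda)x-x'\|\le3M|\lambda-\lambda'|+M\|x-x'\|.$$
The origin is covered by continuity. □

## 3. A SHARP CONVERGENCE THEOREM

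In this section we fix $0\le\mu<k$ and $\lambda\in(0,1/k)$. Put $t=\lambda k$, $m=\lambda\mu$ and
$$\Lambda=\Lambda(t,m)=\frac{1-2m+t^2+\sqrt{1+6t^2+t^4-4m^2}}{2}.\tag{3.1}$$
Then $\Lambda<3$. Squaring shows that $\Lambda\le1$ if and only if $t^2(2+m)\le m(1+2m)$, which is (1.4). The next two lemmas show that $\Lambda$ is the exact worst-case Lipschitz constant of Tseng's step.

**Lemma 3.1.** *If $A$ is $k$-Lipschitz and $\mu$-strongly monotone on $C$, then $T_\lambda$ is $\Lambda$-Lipschitz.*

*Proof.* Take distinct $x,x'\in C$, with corresponding points $y,y'$ in (1.2), and set
$$d=x-x',\quad e=y-y',\quad a=\lambda(Ax-Ax'),\quad b=\lambda(Ay-Ay').$$
Then $\|T_\lambda x-T_\lambda x'\|\le\|a+e-b\|$. By homogeneity we may assume $\|d\|=1$, and we may regard these four vectors as elements of $\mathbb R^4$. Write
$$v=d-a,\quad p=d+a,\quad \rho=1-2m+t^2,\quad D=\sqrt{1+6t^2+t^4-4m^2}\ge1.$$
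Since $\|a\|\le t$ and $\langle a,d\rangle\ge m$, we have $\|v\|^2\le\rho$. Firm nonexpansiveness of $P_C$ gives $\|2e-v\|\le\|v\|$.

Since $\|b\|\le t\|e\|$ and $\langle b,e\rangle\ge m\|e\|^2$, we can write $b=Me$, where $M=r_1I+r_2J$, the matrix $J$ is orthogonal and skew-symmetric, $r_1\ge m$, and $r_1^2+r_2^2\le t^2$. Thus $\|I-M\|^2=(1-r_1)^2+r_2^2\le\rho$, and
$$2\|a+e-b\|=\|p-Mv+(I-M)(2e-v)\|\le\|p-Mv\|+\sqrt\rho\,\|v\|.\tag{3.2}$$

We next estimate $\|p-Mv\|$. We have
$$\|p\|^2\le2+2t^2-\|v\|^2,\qquad\langle p,v\rangle\ge1-t^2,\qquad\langle p,Jv\rangle=2\langle a,Jd\rangle.$$
Both $|r_2|$ and $|\langle a,Jd\rangle|$ are at most $\sqrt{t^2-m^2}$. Hence
$$\begin{aligned}\|p-Mv\|^2&\le2+2t^2-(1-t^2)\|v\|^2-2m(1-t^2)+4(t^2-m^2)\\&=D^2+(1-t^2)(\rho-\|v\|^2).\end{aligned}$$
As $D\ge1$, it follows that $\|p-Mv\|\le D+\frac12(\rho-\|v\|^2)$. Also $\sqrt\rho\,\|v\|\le\frac12(\rho+\|v\|^2)$. So the right side of (3.2) is at most $D+\rho=2\Lambda$. □

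For the converse, one expanded pair of points is not enough: we need a whole ball to be expanded. We describe planar configurations by complex numbers, as is done with scaled relative graphs [11].

**Lemma 3.2.** *Let $L<\Lambda$ and $\mathscr H=E\oplus E\oplus\mathbb R$. There are a bounded closed convex set $C\supset B$ and a $k$-Lipschitz, $\mu$-strongly monotone $A:C\to\mathscr H$ such that*
$$T_\lambda x=z_0+L'Ux,\qquad\forall x\in B,\tag{3.3}$$
*where $L'>L$, $z_0\in\mathscr H$, and $U:E\to\mathscr H$ is a linear isometry.*

*Proof.* Choose $m<m'<t'<t$ with $L':=\Lambda(t',m')>L$, and put
$$\omega=m'+i\sqrt{t'^2-m'^2},\qquad\rho=|1-\omega|^2,\qquad\zeta=\frac12\Big(1+\frac{\rho+2\omega}{|\rho+2\omega|}\Big).$$
Then
$$\mathrm{Re}\big((1-\zeta)\bar\zeta\big)=0,\qquad|\rho\zeta+\omega|=\tfrac12(\rho+|\rho+2\omega|)=L'.\tag{3.4}$$
Regard $E\oplus E$ as the complexification of $E$, with its real inner product. Let $E_0$ be the closed real subspace $\zeta(1-\omega)E$. For $\ell\ge3/m'$, define
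$$C=\{(\xi,s):\|\xi\|\le3,\ s\ge0,\ \mathrm{dist}(\xi,E_0)+s\le\ell\},$$
$$\lambda A(\xi,s)=\big(a(s)\xi,\ m's-\ell-2\big),\qquad a(s)=(1-s/\ell)\,\omega+(s/\ell)\,\bar\omega.$$
On $C$ we have $\mathrm{Re}\,a(s)=m'$ and $|a(s)|\le t'$. The derivative of $\lambda A$ differs from $\mathrm{diag}(a(s),m')$ by an operator of norm at most $6/\ell$. So for large $\ell$, the mapping $A$ is $k$-Lipschitz and $\mu$-strongly monotone on $C$.

Let $x\in B$. Then $(x,0)-\lambda A(x,0)=((1-\omega)x,\ell+2)$. We claim that the projection of this point onto $C$ is
$$y=(\zeta(1-\omega)x,\ \ell)\in C.$$
Indeed, the difference of the two points is $(\nu,2)$ with $\nu=(1-\zeta)(1-\omega)x$. Here $\|\nu\|\le2$, and $\nu\perp E_0$ by (3.4). Hence for $(\xi,s)\in C$,
$$\langle(\nu,2),(\xi,s)-y\rangle\le2\,\mathrm{dist}(\xi,E_0)+2(s-\ell)\le0,$$
which proves the claim. Finally,
$$y-\lambda\big(Ay-A(x,0)\big)=\big((\rho\zeta+\omega)x,\ (1-m')\ell\big).$$
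This point lies in $C$, since $L'<3\le m'\ell$. Now (3.3) follows from (3.4). □

**Theorem 3.1.** *Let $0\le\mu<k$, $\lambda_n\equiv\lambda\in(0,1/k)$ and $\kappa\in(0,1]$, and fix weights satisfying (C1) and (C2). Consider all problems in which $C$ is bounded, $A$ is $k$-Lipschitz and $\mu$-strongly monotone, and $S:C\to C$ is $\kappa$-Lipschitz. The following are equivalent:*

(i) *$\kappa\Lambda(\lambda k,\lambda\mu)\le1$;*

(ii) *for every such problem and all $u,x_0\in C$, the sequence (1.3) converges strongly;*

(iii) *for every such problem in $\mathbb R^5$ and all $u,x_0\in C$, one has $\|x_{n+1}-x_n\|\to0$.*

*When they hold, the limit is $P_{\mathrm{Fix}(ST_\lambda)}u$. For $\kappa=1$, condition (i) is (1.4).*

*Proof.* Under (i), $ST_\lambda$ is nonexpansive by Lemma 3.1. Lemma 2.1 then gives (ii) and the limit. Clearly (ii) implies (iii).

Suppose that (i) fails. Apply Lemma 3.2 with $E=\mathbb R^2$ and $L=1/\kappa$. Let $J$ be the rotation of $E$ through a right angle, and put
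$$Fx=P_B\big((1+\varepsilon)x+\varepsilon Jx\big),\qquad Sz=F\big(P_B(U^*(z-z_0)/L')\big).$$
Since $\kappa L'>1$, the mapping $S:C\to B\subset C$ is $\kappa$-Lipschitz for small $\varepsilon>0$. By (3.3), $ST_\lambda=F$ on $B$.

Take $u=0$ and $x_0\in B\setminus\{0\}$. Then $x_{n+1}=\beta_nx_n+\gamma_nFx_n\in B$. Inductively $\langle x_{n+1},x_n\rangle>0$, so no iterate is zero. If $\|x_{n+1}-x_n\|\to0$, then $x_n-Fx_n\to0$. As $B$ is compact and $\mathrm{Fix}(F)=\{0\}$, this forces $x_n\to0$. But then, for all large $n$,
$$\|x_{n+1}\|\ge(1-\alpha_n+\varepsilon\gamma_n)\|x_n\|\ge\|x_n\|>0,$$
a contradiction. Thus (iii) fails. □

**Remark 3.1.** For $\mu=0$ and $\kappa=1$, assertion (iii) fails even if $A$ is required to be the gradient of a convex function. To see this, take a symmetric $2\times2$ matrix $M_0$ with eigenvalues in $(0,t)$ for which $d=(1,0)$ is not an eigenvector. Put $v=d-M_0d$, and choose $b$ with $\langle b,v\rangle>0>\langle b,d\rangle$. Some symmetric positive definite $M_1$ satisfies $M_1v=b$. After scaling $b$ and $M_1$, its eigenvalues lie in $(0,t)$.

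Let these matrices act on $E\oplus E$. On $C=\{\|\xi\|\le3\}\times[0,\ell]$, put $\lambda A=\nabla f$, where
$$f(\xi,s)=\tfrac12\langle M(s/\ell)\xi,\xi\rangle+\tfrac t4s^2-\ell s,\qquad M(r)=M_0+(3r^2-2r^3)(M_1-M_0).$$
For large $\ell$ we have $0\le\nabla^2f\le tI$ on $C$. For $x\in B$, formula (1.2) gives $y=(v\otimes x,\ell)$ and $T_\lambda x=((d-b)\otimes x,(1-t/2)\ell)$. This is (3.3) with $L'=\|d-b\|>1$, so the preceding proof applies. On the same problem, the iteration with $P_C(I-\lambda A)$ in place of $T_\lambda$ converges by Lemma 2.1.

## 4. A UNIVERSALITY THEOREM

The examples above depend on $\lambda$ and use a nonlinear $S$. We now take $C=\mathscr H$ and let $S$ be a linear projection, so that (1.1) asks for a zero of $A$ in a given subspace. In this case
$$T_\lambda=I-\lambda A(I-\lambda A),$$
which is also Korpelevich's step. We normalize $k=1$. A single mapping $A$ will serve all step sizes.

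**Theorem 4.1.** *Let $\mathscr H=E\oplus E\oplus\mathbb R$, $S=P_E$ and $c=(2\cdot10^6)^{-1}$. Let $V:\Delta\to E$ be nonexpansive with $V(0,0)=0$. There is a monotone, $\frac2{25}$-Lipschitz mapping $A:\mathscr H\to\mathscr H$ with exactly one zero, which lies outside $E$, such that for all $\lambda\in(0,1)$ and $x\in E$:*

(i) *if $\|x\|\le\lambda$, then $ST_\lambda x=x+c\lambda^2V(x,\lambda)$;*

(ii) *if $\lambda\le\|x\|\le2\lambda$, then $ST_\lambda x=(1-\theta)x+c\lambda^2V(x,\lambda)$ for some $\theta=\theta(x,\lambda)\in[0,1]$;*

(iii) *if $\|x\|\ge2\lambda$, then $\|ST_\lambda x\|\le(1-\lambda/300)\|x\|$.*

In particular, if $u,x_n\in E$ and $\|x_n\|\le\lambda_n$, then (1.3) is the anchored Euler step
$$x_{n+1}=x_n+\alpha_n(u-x_n)+c\gamma_n\lambda_n^2V(x_n,\lambda_n).\tag{4.1}$$

The idea is as follows. The intermediate point of Tseng's step stores a multiple of $x$ in the second coordinate and the step size in the third. The stored copy produces an outward push of order $\lambda^2$. We cancel that push by a monotone term, and hide $V$ inside this term.

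*Proof.* We construct a $4$-Lipschitz mapping $A_0$ and set $Az=A_0(z/50)$. After dilation by $50$, a step of size $h=\lambda/50$ for $A_0$ becomes a step of size $\lambda$ for $A$.

We first encode $V$. On the convex set $\Delta_0=\Delta/50$, define $W(x,h)=V(50x,50h)/50$ and
$$\Psi(x,h)=\Big(\big(1-\tfrac h2\big)x,\ h\big(1+\tfrac{\|x\|}2\big)\Big),$$
$$g(x,h)=\big(1-\tfrac h2\big)x-\frac{x-W(x,h)/50}{1+\|x\|/2}=-\frac{hx}2+\frac{\|x\|x/2+W(x,h)/50}{1+\|x\|/2}.\tag{4.2}$$
On $\Delta_0$ we have $h\le0.02$ and $\|x\|\le0.04$. Hence $hx/2$ and $h\|x\|/2$ are $0.023$-Lipschitz. The last numerator in (4.2) is $0.06$-Lipschitz and has norm at most $0.003$. Therefore $g$ is $0.1$-Lipschitz and $\Psi-I$ is $0.04$-Lipschitz.

It follows that $\Psi$ is injective and $g\circ\Psi^{-1}$ is $\frac14$-Lipschitz. Extend the latter mapping to $\widetilde G:E\oplus\mathbb R\to E$ by Lemma 2.2. Let $G(x,s)$ be the projection of $\widetilde G(x,s)$ onto the ball with center $0$ and radius $\frac14\min(s,1-s)_+$. Then
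$$\|G(x,s)\|\le\tfrac14s_+,\qquad\|G(x,s)-G(x',s')\|\le\tfrac14\|x-x'\|+\tfrac12|s-s'|,\tag{4.3}$$
and $G(0,1)=0$. On $\Delta_0$ we have $\|g(x,h)\|\le0.1\sqrt5\,h\le h/4$, and the last coordinate of $\Psi(x,h)$ lies in $[h,\frac12]$. So the projection changes nothing there, and $G\circ\Psi=g$.

We next define $A_0$. Let $\Gamma=\{(x,s):\|x\|\le s\}$, and write $(q,p)=(I-P_\Gamma)(x,s)$. For $s\ge0$,
$$q=\tfrac12(\|x\|-s)_+\frac{x}{\|x\|},\qquad p=-\tfrac12(\|x\|-s)_+,\qquad\|x-2q\|\le s,$$
with $q=0$ at $x=0$. Let $f(s)=\min(s,1/s)$ for $s>0$, and $f(s)=0$ otherwise. Put $Z=x-2q-G(x,s)$ and
$$A_0(x,w,s)=\Big(q+\frac w4+\frac{f(s)Z}{16},\ \ w+q-\frac x4,\ \ s-1+p\Big).\tag{4.4}$$

To check monotonicity, restrict this locally Lipschitz mapping to a line with unit direction $\dot z=(\dot x,\dot w,\dot s)$. Dots denote derivatives along the line, which exist almost everywhere. Firm nonexpansiveness of $I-P_\Gamma$ gives
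$$\langle\dot q,\dot x\rangle+\dot p\dot s\ge\|\dot q\|^2+\dot p^2.$$
For $s>0$ we have $\|Z\|\le\frac54s$, and $s|f'(s)|=f(s)$ if $s\ne1$. For $s\le0$ the product $fZ$ vanishes. By (4.3), almost everywhere,
$$(fZ)^{\boldsymbol\cdot}=f\,(\dot x+r),\qquad\text{where }\|r\|\le\tfrac14\|\dot x\|+2(\|\dot q\|+|\dot s|).\tag{4.5}$$
Since $0\le f\le1$, Young's inequality yields
$$\langle(fZ)^{\boldsymbol\cdot},\dot x\rangle\ge\tfrac12f\|\dot x\|^2-8(\|\dot q\|^2+\dot s^2).$$
The contributions of $w/4$ and $-x/4$ in (4.4) cancel, so
$$\begin{aligned}\langle\dot A_0,\dot z\rangle&\ge\|\dot q\|^2+\langle\dot q,\dot w\rangle+\|\dot w\|^2+\dot s^2+\tfrac1{32}f\|\dot x\|^2-\tfrac12(\|\dot q\|^2+\dot s^2)\\&\ge\tfrac1{32}f\|\dot x\|^2+\tfrac12\|\dot w\|^2+\tfrac12\dot s^2.\end{aligned}\tag{4.6}$$
Integration shows that $A_0$ is monotone. By (4.4) and (4.5), $\|\dot A_0\|\le1+1+\frac54+\frac12<4$.

Moreover $A_0(0,0,1)=0$. Near this point the right side of (4.6) is bounded below by a positive constant, so there is no other zero. Hence the only zero of $A$ is $(0,0,50)\notin E$.

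Finally, we compute the step. For $x\in E$ and $0<h<1/50$,
$$A_0(x,0,0)=\big(\tfrac x2,\ \tfrac x4,\ -1-\tfrac{\|x\|}2\big).$$
The intermediate point is therefore
$$y=\big((1-\tfrac h2)x,\ -\tfrac h4x,\ \sigma\big),\qquad\sigma=h\big(1+\tfrac{\|x\|}2\big).$$
The projected step sends $x$ to $x-hv$, where, with $q$ and $Z$ evaluated at $y$,
$$v=q-\frac{hx}{16}+\frac{f(\sigma)Z}{16},\qquad q=\tfrac12\big((1-h)\|x\|-h\big)_+\frac x{\|x\|}.$$

CASE 1. $\|x\|\le2h$. Here $f(\sigma)=\sigma$. From $G\circ\Psi=g$ and (4.2), we get $\sigma Z=h(x-W(x,h)/50)-2\sigma q$. Thus
$$x-hv=x+\frac{h^2}{800}W(x,h)-h\Big(1-\frac\sigma8\Big)q.$$
The last term is $-\theta x$ with $\theta\in[0,1]$, and it vanishes when $\|x\|\le h$. Dilation by $50$ gives (i) and (ii).

CASE 2. $\|x\|\ge2h$. Here $q=\tau x$ with $0.24\le\tau\le0.5$, and $\sigma\le\|x\|$. Also $Z=\sigma x/\|x\|-G$ with $\|G\|\le\sigma/4$. So $\langle Z,x\rangle\ge0$ and $\|Z\|\le\frac54\|x\|$. Consequently $\langle v,x\rangle\ge\|x\|^2/5$ and $\|v\|\le\|x\|$, whence
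$$\|x-hv\|^2\le\big(1-\tfrac25h+h^2\big)\|x\|^2\le\big(1-\tfrac h6\big)^2\|x\|^2.$$
This gives (iii). □

The first consequence is that no choice of parameters, anchor or initial point can restore asymptotic regularity.

**Corollary 4.1.** *Let $\dim\mathscr H=\infty$ and $C=\mathscr H$. There are a monotone $1$-Lipschitz mapping $A$ with exactly one zero, a linear orthogonal projection $S$, and $\delta>0$ such that*
$$\|x-ST_\lambda x\|\ge\delta\lambda^3,\qquad\forall x\in\mathscr H,\ \lambda\in(0,1).\tag{4.7}$$
*For all $u,x_0\in\mathscr H$ and all parameters satisfying (C1)–(C3) with $k=1$, the sequence (1.3) is bounded and $\liminf_n\|x_{n+1}-x_n\|>0$.*

*Proof.* Write $\mathscr H=E\oplus E\oplus\mathbb R$ with $\dim E=\infty$. Let $R$ be the retraction of Lemma 2.3. By Lemma 2.4, Theorem 4.1 applies to
$$V(x,\lambda)=-b\lambda R(P_B(x/\lambda))$$
for some $b\in(0,1]$. This field has norm $b\lambda$, and it equals $-b\lambda x/\|x\|$ when $\|x\|\ge\lambda$. So each of (i)–(iii) gives $\|x-ST_\lambda x\|\ge bc\lambda^3$ for $x\in E$ in its range.

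For arbitrary $x\in\mathscr H$, put $r=\|x-ST_\lambda x\|$. By orthogonality, $\|x-Sx\|\le r$ and $\|Sx-ST_\lambda x\|\le r$. Since $T_\lambda$ is $3$-Lipschitz by Lemma 3.1,
$$bc\lambda^3\le\|Sx-ST_\lambda Sx\|\le4r.$$
This proves (4.7).

We next show boundedness. The identity
$$(I-S)x_{n+1}=\alpha_n(I-S)u+\beta_n(I-S)x_n$$
shows that $\{(I-S)x_n\}$ is bounded. By (i)–(iii), $\|ST_\lambda x\|\le(1-\lambda/300)\|x\|+3$ on $E$. Hence, for some constant $M$,
$$\|x_{n+1}\|\le(1-\gamma_n\lambda_n/300)\|x_n\|+M,$$
and $\{x_n\}$ is bounded. Finally, (4.7) gives
$$\|x_{n+1}-x_n\|\ge\delta\gamma_n\lambda_n^3-\alpha_n\|u-x_n\|,$$
and the right side has a positive lower limit. □

The second consequence is that the algorithm, with its anchor term included, can follow any prescribed binary itinerary.

**Corollary 4.2.** *There are a monotone $1$-Lipschitz mapping $A$ on $C=\mathbb R^9$ with exactly one zero, a four-dimensional subspace $E$, and disjoint compact sets $K_0,K_1\subset E$ with the following property. Let $S=P_E$, $u\in E$ and $\lambda_n\equiv\lambda\in(0,1)$, and assume (C1) and (C2). Then there are indices $n_0<n_1<\cdots$ with bounded gaps such that, for every sequence $\{i_j\}\subset\{0,1\}$, some $x_0\in E$ gives*
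$$x_{n_j}\in\lambda K_{i_j},\qquad\forall j\ge0.$$

*Proof.* We use the crossing argument for topological horseshoes (cf. [8]). Let $Q=[-1,1]^2$, and let $Q_0,Q_1\subset Q$ be disjoint closed vertical rectangles of full height. Call a continuous mapping $Q\to\mathbb R^2$ *crossing* if it sends each $Q_i$ into $\mathbb R\times(-1,1)$, with one vertical side going strictly to the left of $Q$ and the other strictly to the right.

Smale's horseshoe [13] is a crossing mapping $\varphi$. It is obtained by a smooth isotopy of the plane, so it is the period map of a smooth $2\pi$-periodic field $Y(\vartheta,\eta)$ with bounded support in $\eta$. Fix $\varepsilon>0$ such that every continuous mapping within $\varepsilon$ of $\varphi$ on $Q$ is crossing.

On $E=\mathbb C\times\mathbb R^2$, define
$$X(\zeta,\eta)=\big((1+i-|\zeta|^2)\zeta,\ \chi(\zeta)Y(\arg\zeta,\eta)\big),$$
where $\chi$ is smooth, vanishes near $0$, and equals $1$ near the unit circle. The variable $\zeta$ turns at unit speed and is attracted to that circle. Hence, for a small $\delta>0$, each trajectory starting with $|\zeta-1|\le\delta$ and $\eta\in Q$ reaches at time $2\pi-\arg\zeta$ a point $(\zeta',\eta')$ with
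$$|\zeta'-1|\le\delta/2,\qquad\|\eta'-\varphi(\eta)\|\le\varepsilon/2.\tag{4.8}$$
Choose $R$ so that these arcs lie in the ball of radius $R-1$, and put
$$K_i=R^{-1}\big(\{|\zeta-1|\le\delta\}\times Q_i\big).$$

Apply Theorem 4.1 to $V(x,\lambda)=b\lambda X(Rx/\lambda)$, with $b$ small as in Lemma 2.4. Write $\xi_n=(\zeta_n,\eta_n)=Rx_n/\lambda$. While $\|\xi_n\|\le R$, formula (4.1) becomes
$$\xi_{n+1}=\xi_n+\tau_n\big(X(\xi_n)+e_n(\xi_n)\big),\qquad\tau_n=bcR\lambda^2\gamma_n,\quad e_n(\xi)=\frac{\alpha_n}{\tau_n}\Big(\frac{Ru}\lambda-\xi\Big).$$
Here $\tau_n\le bcR$, $\liminf_n\tau_n>0$, and $e_n\to0$ uniformly on the ball. The recursion for $\zeta_n$ does not involve $\eta_n$.

By Gronwall's inequality, this scheme approximates the above arcs uniformly once the steps and the errors $e_n$ are small enough. So we can first fix $b$, independently of $\lambda$, $u$ and the weights, and then fix $n_0$, to obtain the following from (4.8). Suppose that $n\ge n_0$, $|\zeta_n-1|\le\delta$ and $\eta_n\in Q$. Let $n'$ be the first index with
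$$\tau_n+\dots+\tau_{n'-1}\ge2\pi-\arg\zeta_n.$$
Then the iterates stay in the ball up to $n'$, and $|\zeta_{n'}-1|\le\delta$ and $\|\eta_{n'}-\varphi(\eta_n)\|\le\varepsilon$.

Starting from $\zeta_{n_0}=1$, this rule defines indices $n_j$ with bounded gaps that do not depend on $\eta$. Each transition $\varphi_j:\eta_{n_j}\mapsto\eta_{n_{j+1}}$ is a crossing mapping on $Q$.

Every path in $Q$ joining its vertical sides has a subpath in $Q_{i_j}$ whose image under $\varphi_j$ is again such a path. Starting with a horizontal segment, we get nested compact parameter intervals. A common point of these intervals gives $\eta_{n_0}$ with $\eta_{n_j}\in Q_{i_j}$ for all $j$.

It remains to reach this point from time zero. On $E$, a step of (1.3) is
$$x\mapsto\alpha_nu+(1-\alpha_n)x-\gamma_n\lambda SA(x-\lambda Ax).$$
The last term has Lipschitz constant at most $\gamma_n\cdot\frac2{25}\cdot\frac{27}{25}<1-\alpha_n$. By the contraction principle, each step is a bijection of $E$. So some $x_0\in E$ yields the required $x_{n_0}$. □

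**Remark 4.1.** We have not optimized $c$, but the order $\lambda^2$ in Theorem 4.1(i) is best possible. Indeed, for $V(x,\lambda)=x$ the step expands distances by the factor $1+c\lambda^2$, while Lemma 3.1 limits any expansion to $\Lambda(\lambda,0)=1+2\lambda^2+O(\lambda^4)$.

**Remark 4.2.** The proof of Corollary 4.1 also permits $\beta_n\equiv0$. Since $C=\mathscr H$, algorithm (1.3) is then that of Zeng and Yao [19]. On this problem, their hypothesis $\|x_{n+1}-x_n\|\to0$ therefore fails for every run satisfying (C2) and (C3).
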